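\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Short Convergence Proof for Sparse Bayesian Learning\\ of Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem for the Sparse Bayesian Learning algorithm with which Yuan et al.\ discover partial differential equations from data. Each step of the algorithm is a minimization over the model covariance, and the curvature of the log-determinant bounds how far that covariance moves. This one estimate shows that all limit points are stationary and that the cost converges to its value there, which is what the original argument establishes. The theorem also asserts convergence of the whole sequence. A two-column example shows that this assertion is false if ties in the lasso step are broken arbitrarily. We prove it whenever there are no ties, and whenever ties are resolved by least norm, with no rank condition on the dictionary. The only outside result is the classical \L ojasiewicz inequality, which is used for whole-sequence convergence alone.
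\end{abstract}

\section{Introduction}
A partial differential equation (PDE) can be learned from measurements by expressing the time derivative of the state through a few terms of a large dictionary. After sampling, this becomes the regression problem
\begin{equation}\label{eq:model}
y=\Phi\theta+\nu,
\end{equation}
with data $y\in\R^n$, dictionary $\Phi\in\R^{n\times m}$, sparse coefficients $\theta\in\R^m$ and noise $\nu$. The $\mathrm{S}^3\mathrm{d}$ method of \citet{yuan} treats Eq.~\eqref{eq:model} by Sparse Bayesian Learning (SBL) \citep{tipping}. It minimizes a joint cost of the coefficients and their prior variances with the concave-convex procedure (CCP), so that each step is a weighted lasso. Its main guarantee \citep[Section~3.1]{yuan} says that the iterates converge to a stationary point and that the costs converge to the cost of that point.

Two kinds of argument are available for such iterations. The first follows \citet{zangwill}: one checks compactness, strict descent away from the fixed points, and closedness of a point-to-set map. \citet{wipf}, who introduced this reweighting, and \citet{pan} take that route for SBL, and \citet{sriperumbudur} take it for the general CCP. \citet{yuan} carry it out for a cost that is discontinuous on the boundary, using a restriction on paths, three lemmas and nested subsequences. \citet{razaviyayn} give a more direct argument for continuous surrogates. All of these arguments concern limit points only. The second kind uses inequalities of \L ojasiewicz type and reaches the whole sequence \citep{attouch,lethi,niu}. For the CCP it usually requires one of the two convex components to be strongly convex, and neither component of the SBL cost is.

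Our purpose is to obtain both conclusions from a single estimate, by following the covariance matrix instead of the iterates. First, the estimate gives everything that the original argument proves, in a few lines of calculus. Secondly, it shows that the covariances always converge. Finally, a perturbation argument transfers this convergence to the iterates, provided that ties, if any occur, are resolved by least norm. Some proviso about ties is unavoidable, because the statement is false without one. We know of no earlier proof of the last two results for this algorithm.

Section~\ref{sec:sbl} recalls the algorithm and rewrites it in terms of the covariance. Section~\ref{sec:theory} proves convergence and deduces the selection guarantee of \citet{yuan}. Section~\ref{sec:example} contains the counterexample, and Section~\ref{sec:conclusion} compares the proof with earlier work.

\subsection{Notation}
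The $i$-th column of $\Phi$ is $\Phi_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $|X|$ for the determinant of a matrix $X$. Inequalities between vectors are entrywise, and $\Gamma=\diag(\gamma)$. A limit point of a sequence is the limit of a subsequence.

\section{Sparse Bayesian Learning in Terms of the Covariance}\label{sec:sbl}
This section states the iteration and then eliminates the coefficients from it.

\subsection{Model Specification}
Fix $\sigma>0$. As in \citet{yuan}, the following holds throughout.
\begin{assumption}\label{ass}
No column of $\Phi$ is zero.
\end{assumption}
For $\gamma\ge0$, define the covariance $\Sigma(\gamma)$ and the vectors $c(\gamma),q(\gamma)\in\R^m$ by
\[
\Sigma(\gamma)=\sigma^2I_n+\Phi\Gamma\Phi^T,\qquad
c_i(\gamma)=\Phi_i^T\Sigma(\gamma)^{-1}\Phi_i>0,\qquad
q_i(\gamma)=\Phi_i^T\Sigma(\gamma)^{-1}y.
\]
The partial derivatives of $\log|\Sigma(\gamma)|$ and $y^T\Sigma(\gamma)^{-1}y$ in $\gamma_i$ are $c_i(\gamma)$ and $-q_i(\gamma)^2$, respectively. The cost on $\Omega=\R^m\times[0,\infty)^m$ is
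\[
\cL(\theta,\gamma)=f(\theta,\gamma)+\log|\Sigma(\gamma)|,\qquad
f(\theta,\gamma)=\frac1{\sigma^2}\|y-\Phi\theta\|^2+\sum_i\frac{\theta_i^2}{\gamma_i},
\]
where $0/0=0$ and $t/0=+\infty$ for $t>0$. (\citet{yuan} use a large constant in place of $+\infty$ and arrive at the same update \eqref{eq:lasso}.) Following their KKT conditions, we call $(\theta,\gamma)$ \emph{stationary} if some $z\in\partial\|\theta\|_1$ satisfies
\begin{equation}\label{eq:kkt}
\Phi_i^T(y-\Phi\theta)=\sigma^2\sqrt{c_i(\gamma)}\,z_i,\qquad
\gamma_i=\frac{|\theta_i|}{\sqrt{c_i(\gamma)}},\qquad i=1,\dots,m.
\end{equation}

The algorithm starts from any $(\theta^{(0)},\gamma^{(0)})\in\mathrm{int}(\Omega)$. Writing $c^{(k)}=c(\gamma^{(k)})$, it picks
\begin{equation}\label{eq:ccp}
(\theta^{(k)},\gamma^{(k)})\in\cA(\theta^{(k-1)},\gamma^{(k-1)})
:=\argmin_{(\theta,\gamma)\in\Omega}\big\{f(\theta,\gamma)+\langle c^{(k-1)},\gamma\rangle\big\},\qquad k\ge1.
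\end{equation}
Minimizing over $\gamma$ first turns this into the weighted lasso
\begin{equation}\label{eq:lasso}
\theta^{(k)}\in\argmin_\theta\Big\{\|y-\Phi\theta\|^2+2\sigma^2\sum_i\sqrt{c_i^{(k-1)}}\,|\theta_i|\Big\},
\qquad \gamma_i^{(k)}=\frac{|\theta_i^{(k)}|}{\sqrt{c_i^{(k-1)}}}.
\end{equation}
The lasso solutions form a nonempty compact convex set, so exactly one of them has least norm. We speak of a \emph{tie} when there is more than one solution. There are no ties if $\Phi$ has full column rank.

\subsection{Elimination of the Coefficients}
We minimize in the other order, as in \citet{wipf} and \citet{yu}. Fix $\gamma\ge0$, omit it from the notation, and put $r=\Sigma^{-1}y$, so that $q=\Phi^Tr$ and $y=\sigma^2r+\Phi\Gamma q$. For $\theta=\Gamma q+\delta$,
\begin{align*}
f(\theta,\gamma)
&=\Big(\sigma^2\|r\|^2-2q^T\delta+\frac{\|\Phi\delta\|^2}{\sigma^2}\Big)
+\Big(q^T\Gamma q+2q^T\delta+\sum_i\frac{\delta_i^2}{\gamma_i}\Big)\\
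&=y^T\Sigma^{-1}y+\frac{\|\Phi\delta\|^2}{\sigma^2}+\sum_i\frac{\delta_i^2}{\gamma_i},
\end{align*}
also when some $\gamma_i$ vanish. Hence $\theta=\Gamma q(\gamma)$ is the only minimizer of $f(\cdot,\gamma)$, and $\cL$ there equals the smooth function
\[
\ell(\gamma)=y^T\Sigma(\gamma)^{-1}y+\log|\Sigma(\gamma)|.
\]
Let $\Sigma_k=\Sigma(\gamma^{(k)})$. Since $\langle c^{(k-1)},\gamma\rangle$ and $\tr(\Sigma_{k-1}^{-1}\Sigma(\gamma))$ differ by a constant, step \eqref{eq:ccp} is equivalent to
\begin{equation}\label{eq:cov}
\gamma^{(k)}\in\argmin_{\gamma\ge0}\big\{y^T\Sigma(\gamma)^{-1}y+\tr\big(\Sigma_{k-1}^{-1}\Sigma(\gamma)\big)\big\},
\qquad\theta^{(k)}=\Gamma^{(k)}q(\gamma^{(k)}).
\end{equation}
This objective depends on $\gamma$ only through $\Sigma(\gamma)$. Its first-order conditions show that $(\theta,\gamma,w)=(\theta^{(k)},\gamma^{(k)},c^{(k-1)})$ satisfies
\begin{equation}\label{eq:opt}
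\theta_i=\gamma_iq_i(\gamma),\qquad q_i(\gamma)^2\le w_i,\qquad
\gamma_i\big(w_i-q_i(\gamma)^2\big)=0,\qquad i=1,\dots,m.
\end{equation}
If \eqref{eq:opt} holds with $w=c(\gamma)$, then $(\theta,\gamma)$ is stationary. Indeed, $z_i=q_i/\sqrt{c_i}$ lies in $[-1,1]$, equals $\operatorname{sign}\theta_i$ when $\theta_i\ne0$, and satisfies \eqref{eq:kkt} because $y-\Phi\theta=\sigma^2r$. Thus every iterate obeys the stationarity conditions, except that its weights are one step old.

\section{Theoretical Guarantees}\label{sec:theory}
We first bound the change of the weights and derive convergence. We then specialize to orthonormal dictionaries.

\subsection{Algorithmic Convergence}
Put $\cL_k=\cL(\theta^{(k)},\gamma^{(k)})$ and $d_k=\cL_{k-1}-\cL_k$. Note that $\cL_k=\ell(\gamma^{(k)})$ for $k\ge1$.

\begin{lemma}\label{lem:step}
The sequence $\gamma^{(k)}$ is bounded, $\cL_k$ decreases to a finite limit $\cL_\infty$, and there is a constant $K$ with
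\[
\|\Sigma_k-\Sigma_{k-1}\|_F+\|c^{(k)}-c^{(k-1)}\|\le K\sqrt{d_k},\qquad k\ge1.
\]
\end{lemma}
\begin{proof}
Let $D=\Sigma_k-\Sigma_{k-1}$. Compare the new iterate with the old one in \eqref{eq:ccp}, and apply Taylor's formula to $t\mapsto\log|\Sigma_{k-1}+tD|$. For some $X$ on the segment from $\Sigma_{k-1}$ to $\Sigma_k$, this gives
\[
d_k\ge\tr(\Sigma_{k-1}^{-1}D)-\log|\Sigma_k|+\log|\Sigma_{k-1}|
=\tfrac12\|X^{-1/2}DX^{-1/2}\|_F^2\ge0.
\]
Hence $n\log\sigma^2\le\log|\Sigma_k|\le\cL_k\le\cL_0$. The eigenvalues of $\Sigma_k$ are at least $\sigma^2$, so they are at most $\beta=\sigma^{2-2n}e^{\cL_0}$, and the same is true of $X$. It follows that $\gamma_i^{(k)}\|\Phi_i\|^2\le\beta$ and $\|D\|_F\le\beta\sqrt{2d_k}$. Finally,
\[
|c_i^{(k)}-c_i^{(k-1)}|=|\Phi_i^T\Sigma_k^{-1}D\Sigma_{k-1}^{-1}\Phi_i|\le\sigma^{-4}\|\Phi_i\|^2\|D\|_F.\qedhere
\]
\end{proof}

Part (i) of the theorem below needs nothing further. For part (ii) we use the gradient inequality of \citet{lojasiewicz}: \emph{if $F$ is real analytic near $a^*\in\R^m$, then there are $\alpha\in(0,1)$ and $C>0$ such that}
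\begin{equation}\label{eq:loj}
|F(a)-F(a^*)|^\alpha\le C\|\nabla F(a)\|\qquad\text{\emph{for all $a$ in a neighborhood of $a^*$.}}
\end{equation}

\begin{theorem}\label{th:main}
Let $(\theta^{(k)},\gamma^{(k)})$ be any sequence generated by $\cA$ from a point of $\mathrm{int}(\Omega)$.
\begin{itemize}
\item[(i)] The sequence is bounded. Each limit point $(\theta^*,\gamma^*)$ is stationary, and $\cL(\theta^{(k)},\gamma^{(k)})\to\cL(\theta^*,\gamma^*)$.
\item[(ii)] The covariances $\Sigma_k$ converge.
\item[(iii)] If there are no ties, or more generally if each $\theta^{(k)}$ is the least-norm solution in \eqref{eq:lasso}, then the whole sequence converges to a stationary point.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:step}, $\gamma^{(k)}$ is bounded, and hence so is $\theta^{(k)}=\Gamma^{(k)}q(\gamma^{(k)})$. Also $d_k\to0$, so $c^{(k)}-c^{(k-1)}\to0$. Along a subsequence tending to $(\theta^*,\gamma^*)$ we therefore have $c^{(k-1)}\to c(\gamma^*)$. In the limit \eqref{eq:opt} holds with $w=c(\gamma^*)$. Thus $(\theta^*,\gamma^*)$ is stationary, and $\cL(\theta^*,\gamma^*)=\ell(\gamma^*)=\cL_\infty$.

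\medskip
(ii) The function $F(a)=\ell(a_1^2,\dots,a_m^2)$ is real analytic on $\R^m$. Put $a_i^{(k)}=(\gamma_i^{(k)})^{1/2}$. The last condition in \eqref{eq:opt} and Lemma~\ref{lem:step} give
\[
\partial_iF(a^{(k)})=2a_i^{(k)}\big(c_i^{(k)}-q_i(\gamma^{(k)})^2\big)
=2a_i^{(k)}\big(c_i^{(k)}-c_i^{(k-1)}\big)=O(\sqrt{d_k}).
\]
The limit points of $a^{(k)}$ form a compact set on which $F=\cL_\infty$. Finitely many open neighborhoods from \eqref{eq:loj} cover it, and their union contains $a^{(k)}$ for large $k$. Let $\alpha$ be the largest of their exponents, and let $e_k=\cL_k-\cL_\infty\downarrow0$. Then $e_k^\alpha\le(1-\alpha)B\sqrt{d_k}$ for some constant $B$ and all $k\ge k_0$. The weighted AM--GM inequality $e_k^\alpha e_{k+1}^{1-\alpha}\le\alpha e_k+(1-\alpha)e_{k+1}$ now yields
\[
d_{k+1}=e_k-e_{k+1}\le\frac{e_k^\alpha}{1-\alpha}\big(e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\big)
\le\sqrt{d_k}\cdot B\big(e_k^{1-\alpha}-e_{k+1}^{1-\alpha}\big).
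\]
Hence $2\sqrt{d_{k+1}}\le\sqrt{d_k}+B(e_k^{1-\alpha}-e_{k+1}^{1-\alpha})$. Summing from $k_0$ to $N$ and letting $N\to\infty$ gives $\sum_{k>k_0}\sqrt{d_k}\le\sqrt{d_{k_0}}+Be_{k_0}^{1-\alpha}$. By Lemma~\ref{lem:step}, $\Sigma_k$ is a Cauchy sequence.

\medskip
(iii) Let $(\theta',\gamma')$ and $(\theta'',\gamma'')$ be limit points. By (ii) they have the same $\Sigma$, and so the same $c$ and $q$. Thus $h=(\gamma''-\gamma')/2$ satisfies $\Phi\diag(h)\Phi^T=0$. Along a subsequence tending to $(\theta',\gamma')$ we eventually have $\gamma^{(k)}+h\ge0$, since each coordinate with $h_i<0$ tends to $(\gamma_i'+\gamma_i'')/2>0$. The vector $\gamma^{(k)}+h$ has the same covariance as $\gamma^{(k)}$, so it is also a minimizer in \eqref{eq:cov}. Therefore $\theta^{(k)}+\diag(h)q(\gamma^{(k)})$ also solves the lasso, and its norm is at least $\|\theta^{(k)}\|$. In the limit,
\[
\|\theta'\|\le\tfrac12\|\theta'+\theta''\|.
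\]
The same bound holds for $\|\theta''\|$ by symmetry, so the parallelogram law gives $\theta'=\theta''$. Then $\gamma'=\gamma''$ by \eqref{eq:kkt}. A bounded sequence with only one limit point converges, and the limit is stationary by (i).
\end{proof}

\begin{remark}
However ties are broken, the sequence can fail to converge only if all but finitely many steps have a tie. Otherwise, choose the subsequence in the proof of (iii) among the steps without a tie. Uniqueness of the minimizer in \eqref{eq:cov} forces $h=0$, so $\gamma''=\gamma'$ and $\theta''=\theta'$.
\end{remark}

\subsection{Selection Consistency and Error Bounds}
Conditions \eqref{eq:opt} also give the selection guarantee of \citet[Section~3.3]{yuan}, through the known closed form of SBL for orthogonal dictionaries \citep[see][]{yee}. Let $y=\Phi\theta^{\mathrm{real}}+\nu$ with $\nu\sim\mathcal N(0,\sigma^2I_n)$. Let $\theta_{\min}$ be the smallest nonzero $|\theta_i^{\mathrm{real}}|$, and put $\mathbb S(\theta)=\{i:|\theta_i|>\xi\}$.

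\begin{theorem}
If $\Phi^T\Phi=I_m$, then $\theta^{(k)}$ converges to a limit $\theta^*$ that does not depend on the initial point. If also $2\sigma\sqrt{\log 2m}\le\xi<\frac12\theta_{\min}-\sigma$, then with probability at least $1-e^{-\xi^2/(4\sigma^2)}$,
\[
\mathbb S(\theta^*)=\mathbb S(\theta^{\mathrm{real}})\quad\text{and}\quad
|\theta_i^*-\theta_i^{\mathrm{real}}|\le\xi+\sigma^2/\xi\quad\text{for all }i\in\mathbb S(\theta^{\mathrm{real}}).
\]
\end{theorem}
\begin{proof}
Let $x=\Phi^Ty$. Since $\Sigma(\gamma)\Phi_i=(\sigma^2+\gamma_i)\Phi_i$, we have $c_i=1/(\sigma^2+\gamma_i)$ and $q_i=c_ix_i$. At a limit point, \eqref{eq:opt} holds with $w=c(\gamma^*)$. It says that $x_i^2\le\sigma^2+\gamma_i^*$, with equality if $\gamma_i^*>0$. Hence $\gamma_i^*=\max(x_i^2-\sigma^2,0)$, and
\[
\theta_i^*=x_i-\sigma^2/x_i\ \text{ if }|x_i|>\sigma,\qquad\theta_i^*=0\ \text{ otherwise}.
\]
The limit point is unique, so convergence follows from Theorem~\ref{th:main}(i) alone.

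Each $x_i-\theta_i^{\mathrm{real}}$ has law $\mathcal N(0,\sigma^2)$. All of them lie in $[-\xi,\xi]$ outside an event of probability at most $2me^{-\xi^2/(2\sigma^2)}\le e^{-\xi^2/(4\sigma^2)}$. Suppose that they do. If $\theta_i^{\mathrm{real}}=0$, then $|\theta_i^*|\le|x_i|\le\xi$. Otherwise $|x_i|\ge\theta_{\min}-\xi>\xi+2\sigma$, so $|\theta_i^*-x_i|=\sigma^2/|x_i|\le\min(\sigma,\sigma^2/\xi)$. This gives both $|\theta_i^*|>\xi$ and the error bound.
\end{proof}

\section{An Example with Ties}\label{sec:example}
This section shows that the proviso in Theorem~\ref{th:main}(iii) cannot be dropped. Take $\Phi=[\,1\ \ 1\,]$, $y=2$, $\sigma=1$ and the standard initial value $\gamma^{(0)}=(1,1)$. Then $\Sigma_0=3$ and $c_1^{(k)}=c_2^{(k)}=1/\Sigma_k$. The lasso solutions in \eqref{eq:lasso} are all $\theta\ge0$ with $\theta_1+\theta_2=2-\Sigma_{k-1}^{-1/2}$. Each of them leads to
\[
\Sigma_k=1+\Sigma_{k-1}^{1/2}\big(2-\Sigma_{k-1}^{-1/2}\big)=2\Sigma_{k-1}^{1/2}.
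\]
Thus $\Sigma_k$ increases strictly to $4$, and by Lemma~\ref{lem:step} the cost decreases strictly at every step.

Choose $\theta_2^{(k)}=0$ for odd $k$ and $\theta_1^{(k)}=0$ for even $k$. This sequence is generated by $\cA$, and it obeys the path restriction $\theta_i=O(\gamma_i)$ of \citet{yuan}. Yet $\theta^{(k)}$ has the two limit points $(3/2,0)$ and $(0,3/2)$. With the least-norm rule, $\theta^{(k)}$ converges to $(3/4,3/4)$.

\section{Conclusion and Discussion}\label{sec:conclusion}
Each SBL iterate satisfies the stationarity conditions with the previous weights, and the weights change by at most a multiple of the square root of the decrease in cost. These two facts replace the path restriction, the division of the boundary into cases, the fixed-point analysis, the closedness lemma and the nested subsequences of \citet{yuan}. The \L ojasiewicz inequality plays no role in that replacement. It serves only for convergence of the whole sequence, which their argument does not address, and its smooth form is enough.

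Several ingredients are borrowed. The elimination of $\theta$ is standard in SBL, and \citet{yu} prove it with zero variances allowed. The eigenvalue bound $\beta$ appears in \citet{ollila}, who prove stationarity of limit points for other SBL algorithms. Obtaining descent from the curvature of the concave part, and fixing a selection among the solutions of the subproblem, are familiar in difference-of-convex programming \citep{pham}. \citet[Example~2]{niu} shows oscillation caused by ties for a piecewise linear cost. Squaring variables to remove sign constraints is an old device \citep[see][]{ding}, and the summation in (ii) follows \citet{attouch}. What this note adds is to measure the steps by the covariance, where the needed curvature is present for every dictionary, and to return to the iterates by the midpoint argument in (iii).

\end{document}
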